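# The Stability Margin of Combined Event-Triggered Average Consensus Algorithms on Fixed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Nowzari and Tian interpolate between two event triggers for average consensus with a parameter $\lambda\in[0,1]$. In the normalization used here, a Lyapunov argument certifies the combined threshold when its gain $\sigma$ is below $1$. This paper asks how large the gain can be. We consider fixed, strongly connected, weight-balanced digraphs of any size whose weighted degrees differ by at most a given factor. A threshold is called correct if every execution that respects it, including executions with additional broadcasts, reaches average consensus on all these digraphs. We prove that the supremum $\sigma^*(\lambda)$ of the correct gains equals $4$ at $\lambda=0$, lies in $(1,\,6-2\sqrt5]$ for every $\lambda>0$, and tends to $6-2\sqrt5\approx1.528$ as $\lambda\downarrow0$. Thus the margin always exceeds the Lyapunov limit and is discontinuous in $\lambda$. Moreover, the average of two correct thresholds can be incorrect. The diverging executions use periodic timeouts. The convergence proof rests on an $L^2$ gain bound, independent of the network size, that holds exactly when the relative sampling error is below $(\sqrt5-1)/2$.

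## 1. Introduction

Event-triggered coordination lets a network of agents compute the average of their states without communicating continuously (Dimarogonas, Frazzoli, & Johansson, 2012); see Nowzari, Garcia, and Cortés (2019) for a survey. Each agent keeps the difference between its state and its last broadcast below a locally computed threshold. The size of that threshold determines how long the agent may stay silent.

Two state-dependent thresholds are standard. One is proportional to the local disagreement (Nowzari & Cortés, 2016). The other is proportional to the control input (Garcia, Cao, Yu, Antsaklis, & Casbeer, 2013). Xu, Nowzari, and Tian (2019) study them on weight-balanced digraphs as **Algorithm 1** and **Algorithm 2**. They then mix the thresholds, with weights $\lambda$ and $1-\lambda$, to obtain a **Combined Algorithm**, whose convergence they infer from that of its ingredients. These designs give sufficient conditions, as do the operator-gain analysis of Zhang and Li (2022) and the asynchronous sampling analysis of Xiao, Shi, and Ren (2017). We know of no result that determines what mixing does to the stability margin.

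We study this question on fixed digraphs whose ratio of largest to smallest weighted degree is at most $\Delta$. Let $\sigma^*_\Delta(\lambda)$ be the supremum of the gains for which every execution respecting the combined threshold converges. The usual Lyapunov argument gives $\sigma^*_\Delta\ge1$. We prove, for every $\Delta\ge1$, that

$$\sigma^*_\Delta(0)=4,\qquad 1<\sigma^*_\Delta(\lambda)\le6-2\sqrt5\quad(0<\lambda\le1),\qquad \lim_{\lambda\downarrow0}\sigma^*_\Delta(\lambda)=6-2\sqrt5 .$$

So an arbitrarily small share of Algorithm 1 removes more than half of the margin of Algorithm 2. The lower bounds apply in particular to the published implementations. At $\lambda=1$ they extend, on this class of digraphs, the range $\sigma<1$ of Nowzari and Cortés (2016, Theorem 5.3). The upper bound for $\lambda>0$ uses staggered periodic timeouts. Timeouts are a common addition to event triggers (Shi & Johansson, 2011; Garcia, Cao, & Casbeer, 2015).

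For $\sigma>1$ no Lyapunov function of the agents' states alone exists, so a different argument is needed. We apply the usual energy identity to time averages of the states and of the broadcast variation. Several ingredients are borrowed: storage functions (Willems, 1972), the maximum principle for consensus (Moreau, 2004), and two ideas from the analysis of difference schemes, namely total variation estimates (Harten, 1983) and negative numerical diffusion (Warming & Hyett, 1974).

Sections 2 and 3 set up the problem. Section 4 analyzes Algorithm 2, and Section 5 derives the margin of the Combined Algorithm. Section 6 applies the result to clock synchronization, and Section 7 lists what remains open.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\bar z=\frac1N(\mathbf 1^Tz)\mathbf 1$. We write $y^\pm=\max\{\pm y,0\}$, and $\delta_t$ for the unit mass at time $t$.

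## 2. Preliminaries

Consider a digraph on $N\ge2$ vertices with weights $w_{ij}\ge0$, out-degrees $d_i=\sum_jw_{ij}$ and Laplacian $L=\operatorname{diag}(d_i)-W$. It is weight-balanced if $\sum_jw_{ji}=d_i$ for all $i$. Let $\mathfrak G_\Delta$ be the class of strongly connected, weight-balanced digraphs, of any size, with $1\le d_i\le\Delta$. The lower bound $1$ only fixes the unit of time.

Put $p_{ij}=w_{ij}/d_i$ and, for $z\in\mathbb R^N$,

$$\mu_i(z)=\sum_jp_{ij}(z_j-z_i),\qquad q_i(z)=\sum_jp_{ij}(z_j-z_i)^2\ \ge\ \mu_i(z)^2 .$$

Let $\nu>0$ be the second smallest eigenvalue of $(L+L^T)/2$. Balance gives

$$2\nu\|z-\bar z\|^2\le 2z^TLz=\sum_id_iq_i(z)\le4\Delta\|z\|^2. \tag{1}$$

Since $(L\hat z)_i=-d_i\mu_i(\hat z)$, all $z,\hat z\in\mathbb R^N$ satisfy

$$\sum_id_iz_i\mu_i(\hat z)=\sum_id_i\Big[(z_i-\hat z_i)\mu_i(\hat z)-\tfrac12q_i(\hat z)\Big]. \tag{2}$$

For vector signals on $\mathbb R$, let $\langle f,g\rangle=\sum_id_i\int f_ig_i\,dt$, with norm $\|\cdot\|_*$. A function is identified with the measure having it as density, and a prime denotes the distributional derivative. For a measure $g$, define the window sum

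$$[g]_\ell(t)=g\big((t-\ell,t]\big).$$

Functions satisfy $\|[g]_\ell\|_*\le\ell\|g\|_*$. If $g\ge0$ and $n$ is a positive integer, then $[g]_{n\ell}$ is a sum of $n$ nonnegative translates of $[g]_\ell$, so

$$\|[g]_\ell\|_*\le n^{-1/2}\,\|[g]_{n\ell}\|_* . \tag{3}$$

## 3. Problem Statement

An *execution* is a pair $(x,\hat x)$ on $[0,\infty)$, with $x$ continuous and

$$\dot x=-L\hat x. \tag{4}$$

Each $\hat x_i$ is right-continuous and changes only when agent $i$ broadcasts, at which time it is set to $x_i$. Bounded intervals contain finitely many broadcasts, and the initial pair is arbitrary. The average $\bar x$ is constant. Along an execution we write

$$s_i=x_i-\hat x_i,\qquad \mu_i=\mu_i(\hat x),\qquad q_i=q_i(\hat x),\qquad v_i=q_i-\mu_i^2\ge0,$$

and $Z=\|x-\bar x\|^2+\|s\|^2$. Note that $\dot x_i=d_i\mu_i$.

### 3.1. Related work

In this notation, the Combined Algorithm of Xu et al. (2019) enforces

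$$s_i^2\le\sigma_i\Big[\frac\lambda4q_i+(1-\lambda)\frac{2\delta_ib_ic_id_i}{b_i+c_i}\mu_i^2\Big],\qquad \delta_i=1-\frac{d_ib_i}2-\sum_j\frac{w_{ij}c_j}2,$$

where $b_i,c_i>0$ are design parameters. Their simulations use $b_i=c_i=1/(2d_i)$, for which the second fraction equals $1/4$ when the degrees are equal. We fix that fraction at $1/4$ on all digraphs and study the condition

$$s_i^2\le\frac\sigma4\big[\lambda q_i+(1-\lambda)\mu_i^2\big]=\frac\sigma4\big(\mu_i^2+\lambda v_i\big)\qquad\text{for all }i\text{ and }t. \tag{5}$$

Algorithm 1 is the case $\lambda=1$, and Algorithm 2 is the case $\lambda=0$. The right side is nondecreasing in both parameters. Hence (5) also covers agents that adapt $\sigma_i(t)\le\sigma$ and $\lambda_i(t)\le\lambda$ online.

In the standard implementation, an agent broadcasts when (5) fails, or holds with equality and $s_i\ne0$. It also rebroadcasts if it receives a message less than $\varepsilon_i>0$ after its previous broadcast. We allow an optional timeout, which forces a broadcast after a silence of length $T>0$. The next statement adapts Nowzari and Cortés (2016, Proposition 5.1) to arbitrary gains.

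**Proposition 3.1.** *(Non-Zeno Behavior)* For every $\sigma>0$ and $\lambda\in[0,1]$, this implementation generates executions satisfying (5).

*Proof.* Suppose that broadcast instants first accumulate at $t^*$. Close to $t^*$, only agents that broadcast infinitely often are active, and their gaps are shorter than $\varepsilon_i$, $T$ and $\sqrt\sigma/(2d_i)$. Such an agent rebroadcasts at every reception. Thus $\mu_i$ has been constant since its last broadcast $t'$, and $|s_i|=d_i|\mu_i|(t-t')$ is zero or strictly below the threshold. No agent can then initiate a broadcast instant, a contradiction. ∎

### 3.2. The stability margin

Call $(\sigma,\lambda)$ *correct on* $\mathfrak G_\Delta$ if every execution satisfying (5), on every digraph of this class, has $x(t)\to\bar x$. This is the property that Lyapunov-based designs establish. Our objective is to locate

$$\sigma_\Delta^*(\lambda)=\sup\{\sigma:\ (\sigma,\lambda)\text{ is correct on }\mathfrak G_\Delta\}.$$

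For $\sigma>1$, take two agents with unit weights and $x(0)=\hat x(0)=(1,-1)$. Before any trigger fires, $x$ reaches agreement at $t=1/2$ and leaves it again. So no function of $x$ that is zero at agreement and positive elsewhere can be nonincreasing.

Throughout, $\varphi=(\sqrt5-1)/2$, so that $\varphi(1+\varphi)=1$ and $4\varphi^2=6-2\sqrt5$.

## 4. Stability Analysis of Algorithm 2

For $\lambda=0$, condition (5) reads $|s_i|\le\theta|\mu_i|$ with $\theta=\sqrt\sigma/2$. We first show convergence for $\theta<1$. We then show that, for $\theta<\varphi$, violations of this condition have an effect bounded independently of $N$. Put

$$m_i=\sum_jp_{ij}\hat x_j,\qquad r_i=m_i-x_i=\mu_i-s_i .$$

### 4.1. Convergence

**Proposition 4.1.** On any strongly connected, weight-balanced digraph, every execution with $|s_i|\le\theta|\mu_i|$ for a fixed $\theta<1$ converges to average consensus. This fails for $\theta=1$.

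*Proof.* The hypothesis gives $\dot x_i=k_i(t)(m_i-x_i)$ with $d_i/2\le k_i\le d_i/(1-\theta)$. Hence the smallest interval containing all the $x_i$ and $\hat x_i$ can only shrink. Let its upper endpoint $M(t)$ decrease to $M$.

We claim that there are an agent $j$ and intervals $I_n$, whose lengths and left endpoints tend to infinity, over which the mean of $\hat x_j$ tends to $M$. This is clear if some $\hat x_j$ is eventually equal to $M$. Otherwise $x_i(t_n)\to M$ for some $i$ and some $t_n\to\infty$. Choose $j$ with $p_{ij}>0$, fix $\ell$, and put $M_n=M(t_n-\ell)$. Variation of constants gives

$$M_n-x_i(t_n)\ge\tfrac12d_ip_{ij}\,e^{-d_i\ell/(1-\theta)}\int_{t_n-\ell}^{t_n}(M_n-\hat x_j)\,dt\ge0 .$$

The left side tends to zero for each $\ell$, so a diagonal argument proves the claim.

Since $x$ is bounded, the mean of $L\hat x=-\dot x$ over $I_n$ tends to zero. As $\ker L=\mathbb R\mathbf 1$, the means of all coordinates of $\hat x$ tend to $M$. Each coordinate is at most $M+o(1)$ on $I_n$, so $\hat x(t_n')\to M\mathbf 1$ for suitable $t_n'\in I_n$. Then $\mu(t_n')\to0$ and $s(t_n')\to0$, and the nested intervals shrink to a point.

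For $\theta=1$, the two agents of Section 3.2 broadcast at the integers and exchange their states forever. ∎

This also covers the general parameters of Xu et al. If $b_i,c_i,\delta_i>0$ and $\sigma_i<1$, then $2\sigma_i\delta_ib_ic_id_i/(b_i+c_i)<(2-b_id_i)b_id_i\le1$. Their proof differentiates $\frac12x^TL^Tx$ as $x^TL^T\dot x$, which requires a symmetric $L$.

### 4.2. A gain independent of the network size

Fix $0<\theta<\varphi$ and any execution on a digraph in $\mathfrak G_\Delta$. Define the violation

$$\eta_i=(|s_i|-\theta|\mu_i|)^+ ,$$

and extend all signals by zero to $t<0$. In this subsection and in Appendix A, constants $C$ depend only on $\theta$ and $\Delta$. Subscripts indicate further dependence.

The variation sent and received by agent $i$ is recorded by the measures

$$J_i=\sum_{t>0}|\hat x_i(t)-\hat x_i(t^-)|\,\delta_t,\qquad A_i=\sum_jp_{ij}J_j .$$

Drop the index $i$, and let $H=|r|+|s|\ge|\mu|$. This is the variation currently stored at the agent. From $r=\mu-s$ we get

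$$(1-\theta)\mu^\pm\le r^\pm+\eta. \tag{6}$$

Between broadcasts, $\dot s=-\dot r=d\mu$. There $|s|'=d|\mu|-\beta$ and $|r|'=-d|\mu|+\chi$, where

$$\beta=2d|\mu|\,1_{\{s\mu<0\}},\qquad \chi=2d|\mu|\,1_{\{r\mu<0\}}\le C\eta .$$

The last bound follows from (6). At a time $t>0$, the jump of $r$ has size at most $A(\{t\})$. Therefore the *cancellation*

$$a=\beta+\sum_{t>0}\big(A(\{t\})-|r(t)|+|r(t^-)|\big)\delta_t$$

is a nonnegative measure. Put $F=\chi+H(0)\delta_0$ and $E=a+\eta+H(0)\delta_0$. Then, on $\mathbb R$,

$$H'=A-J+F-a,\qquad |s|'=d|\mu|-\beta-J+|s(0)|\delta_0 . \tag{7}$$

The difference $H-|\mu|$ equals $2|s|$ if $s\mu<0$, and $2(|s|-|\mu|)^+$ otherwise. Hence

$$0\le H-|\mu|\le\beta+2\eta. \tag{8}$$

**Lemma 4.2.** There is $\kappa=\kappa(\theta)<1/2$ such that, for every agent, every time $t$ and every $\ell\ge1$, with all window sums evaluated at $t$:

- (a) $[|s|]_\ell\le\kappa[|\mu|]_\ell+H(t)+H(t-\ell)+C[E]_\ell$;
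- (b) $[|\mu|]_\ell\le\big|[\mu]_\ell\big|+C_\ell[E]_\ell$;
- (c) $H(t-1)\le C\big([|\mu|]_1+[E]_1+\eta(t-1)\big)$.

The proof is in Appendix A. Part (a) is where $\varphi$ enters. The ratio $|s|/|\mu|$ may exceed $1/2$ at individual times, but it cannot do so on average unless there is cancellation or violation.

**Theorem 4.3.** *(Size-Independent Gain)* For $0<\theta<\varphi$ and $\Delta\ge1$ there is $K=K(\theta,\Delta)$ such that every execution on every digraph in $\mathfrak G_\Delta$ satisfies, for all $t_1>0$,

$$\int_0^{t_1}\sum_id_i\mu_i^2\,dt\le K\Big(Z(0)+\int_0^{t_1}\sum_id_i\eta_i^2\,dt\Big).$$

*Proof.* **Step 1: Reduction.** Translate the states so that $\bar x=0$. Modify the execution from time $t_1$ on, letting all agents broadcast exactly at the times $t_1+k\theta/\Delta$, $k\ge0$. Then $\eta=0$ from $t_1$ on. The matrix $I-(\theta/\Delta)L$ is doubly stochastic and irreducible with a positive diagonal. So all signals decay exponentially, and all norms below are finite.

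Put $\mathcal H=\|H\|_*$ and $R^2=Z(0)+\|\eta\|_*^2$. It suffices to show that $\mathcal H\le CR$. By (1), $\|H(0)\|\le CR$. Thus, for every $\ell$,

$$\|[F]_\ell\|_*\le C_\ell R,\qquad \|[E]_\ell\|_*\le\|[a]_\ell\|_*+C_\ell R. \tag{9}$$

**Step 2: Cancellation is small.** For $\Lambda\ge1$, put $Y=[J]_\Lambda$, $G=[H]_\Lambda$, $D=[A-J]_\Lambda$ and $B=\|[a]_\Lambda\|_*$. By (7),

$$D=G'+[a]_\Lambda-[F]_\Lambda,\qquad G'(t)=H(t)-H(t-\Lambda). \tag{10}$$

In particular, $\|G'\|_*\le2\mathcal H$. We have $D_i=\mu_i(Y)$. Apply (2) with $z=\hat z=Y$, and use $Y\ge0$ and $a\ge0$:

$$\tfrac12\|D\|_*^2\le-\langle Y,D\rangle\le-\langle Y,G'\rangle+\langle Y,[F]_\Lambda\rangle. \tag{11}$$

The second identity in (7) gives $\|Y\|_*\le C_\Lambda(\mathcal H+R)$. Together with (8), it also gives

$$|Y_i-d_iG_i|\le|s_i(t)|+|s_i(t-\Lambda)|+C[E_i]_\Lambda .$$

Since $\int G_iG_i'\,dt=0$, it follows that

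$$-\langle Y,G'\rangle\le4\mathcal H^2+C\mathcal H(B+C_\Lambda R).$$

By (10), $B\le\|D\|_*+2\mathcal H+C_\Lambda R$. Substituting into (11) and using Young's inequality yields

$$B^2\le C\mathcal H^2+C\mathcal HB+C_\Lambda R^2 .$$

Hence $B\le C\mathcal H+C_\Lambda R$, where the coefficient of $\mathcal H$ does not depend on $\Lambda$. Take $\Lambda=n\ell$. By (3) and (9),

$$\|[E]_\ell\|_*\le Cn^{-1/2}\mathcal H+C_{\ell,n}R. \tag{12}$$

**Step 3: Time averages dissipate.** Let $\ell$ be a positive integer, and put $X=[x]_\ell$ and $\hat X=[\hat x]_\ell$. Then

$$X'=-L\hat X+x(0)1_{[0,\ell)},\qquad X-\hat X=[s]_\ell,\qquad \mu_i(\hat X)=[\mu_i]_\ell .$$

Since $\int X^TX'\,dt=0$, identity (2) gives

$$\tfrac12\|[\mu]_\ell\|_*^2\le\langle[s]_\ell,[\mu]_\ell\rangle+\int_0^\ell X^Tx(0)\,dt .$$

On $[0,\ell]$ we have $\|x\|\le R+C_\ell\mathcal H$, so the last integral is at most $\mathcal H^2+C_\ell R^2$. Parts (a) and (b) of Lemma 4.2 give

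$$\|[s]_\ell\|_*\le\kappa\|[\mu]_\ell\|_*+2\mathcal H+C_\ell\|[E]_\ell\|_* .$$

Because $\kappa<1/2$, we can solve these inequalities for $\|[\mu]_\ell\|_*$. One more use of (b) then gives

$$\big\|[|\mu|]_\ell\big\|_*\le C\mathcal H+C_\ell\big(\|[E]_\ell\|_*+R\big). \tag{13}$$

**Step 4: Absorption.** Apply Lemma 4.2(c), then (3), (13) and (12):

$$\mathcal H\le C\ell^{-1/2}\big\|[|\mu|]_\ell\big\|_*+C\|[E]_\ell\|_*+CR\le\big(C\ell^{-1/2}+C_\ell n^{-1/2}\big)\mathcal H+C_{\ell,n}R .$$

Choose first $\ell$ and then $n$, depending only on $\theta$ and $\Delta$, so that the last coefficient of $\mathcal H$ is at most $1/2$. Then $\mathcal H\le CR$. ∎

## 5. Stability Margin of the Combined Algorithm

### 5.1. Convergence beyond the Lyapunov limit

We treat the term $\lambda v_i$ in (5) as a violation of the threshold of Algorithm 2.

**Theorem 5.1.** *(Exponential Convergence)* Let $1<\sigma_0<6-2\sqrt5$ and $\Delta\ge1$. There are $c_0,c,C>0$, depending only on $\sigma_0$ and $\Delta$, with the following property. If $0<\sigma\le\sigma_0$, $\lambda\in[0,1]$ and $(\sigma-1)\lambda\le c_0$, then every execution satisfying (5) on a digraph in $\mathfrak G_\Delta$ obeys

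$$\|x(t)-\bar x\|^2\le Ce^{-c\nu t}Z(0).$$

*Proof.* Enlarging $\sigma$ if necessary, assume $\sigma\ge1$. Apply Theorem 4.3 with $\theta=\sqrt{\sigma_0}/2<\varphi$. By (5), $\eta_i^2\le\lambda v_i$. Hence

$$M:=\int_0^t\sum_id_i\mu_i^2\le K\big(Z(0)+\lambda U\big),\qquad\text{where } U:=\int_0^t\sum_id_iv_i .$$

By (2), (5) and the inequality $2s_i\mu_i\le2s_i^2+\mu_i^2/2$,

$$\frac{d}{dt}\|x-\bar x\|^2=\sum_id_i(2s_i\mu_i-q_i)\le\sum_id_i\Big[\frac{\sigma-1}2\mu_i^2-\Big(1-\frac{\sigma\lambda}2\Big)v_i\Big].$$

Here $1-\sigma\lambda/2>1/5$. With $c_0=1/(5K)$, integration gives $\|x(t)-\bar x\|^2+U/10\le(1+K)Z(0)$, and then also $M\le CZ(0)$. The same argument applies from any starting time $t'\le t$, so

$$\|x(t)-\bar x\|^2+\int_{t'}^t\sum_id_iq_i\le CZ(t'). \tag{14}$$

By (1) and (5), $Z\le C\nu^{-1}\sum_id_iq_i$. Therefore $I(t)=\int_t^\infty Z$ satisfies $I\le C\nu^{-1}Z=-C\nu^{-1}\dot I$, and so $I(t)\le C\nu^{-1}e^{-c\nu t}Z(0)$. For $t\ge1/\nu$, average (14) over $t'\in[t-1/\nu,t]$. For smaller $t$, use (14) with $t'=0$. ∎

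### 5.2. A diverging network

We now build a schedule for which Lemma 4.2(a) is almost an equality, and let it act on a long wave travelling around a ring.

**Theorem 5.2.** *(Divergence)* Let $\lambda\in(0,1]$ and $\sigma>6-2\sqrt5$. There are a digraph in $\mathfrak G_1$ and an execution on it such that all agents broadcast with a common period, (5) holds strictly at all times, and $\|x(t)-\bar x\|$ grows exponentially.

*Proof.* Fix $\vartheta$ with $\varphi<\vartheta<\min\{1,\sqrt\sigma/2\}$.

**Step 1: The input profile.** Take an integer $k>1/\vartheta$. Let $n>k$ be the largest integer with $\rho:=(1-1/k)^{n-k}>1-\vartheta$, and put $h=\vartheta/k$ and $T=nh$. Let $g$ be the step function on $[0,T)$ that equals $\rho T/\vartheta$ on $[0,kh)$ and is divided by $1-1/k$ at each of the times $kh,\dots,(n-1)h$. Put $S(t)=\int_0^tg$.

By induction, $S(lh)=\vartheta g(lh^-)$ for $k\le l\le n$. Hence

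$$0\le S\le\vartheta g,\qquad S(T)=T. \tag{15}$$

On each step after the first, the mean of $S$ is $(\vartheta-h/2)g$. Thus

$$\bar S:=\frac1T\int_0^TS=\frac{\rho\vartheta}2+(1-\rho)\Big(\vartheta-\frac h2\Big).$$

As $k\to\infty$, this tends to $\vartheta(1+\vartheta)/2>1/2$. Fix $k$ with $\bar S>1/2$.

For $k\le l<n$, let $\pi_l=(g(lh)-g(lh^-))/T>0$. These numbers sum to $(1-\rho)/\vartheta<1$. Let $\pi_n>0$ complete the sum to $1$. For $k\le l\le n$ and $t\in[0,T)$, put $\tau_l(t)=lh-T1_{\{t<lh\}}$. This is the last point of $lh+T\mathbb Z$ not exceeding $t$. Direct integration gives

$$\int_0^T\tau_l=0,\qquad \int_0^T\tau_l^2=Tlh(T-lh)=-2\int_0^T(T-t)\tau_l .$$

The functions $g$ and $1+\sum_l\pi_l\tau_l$ have the same jumps and the same mean, so they coincide. Consequently,

$$2\bar S=T-V,\qquad\text{where }V=\frac1T\sum_l\pi_l\int_0^T\tau_l^2. \tag{16}$$

**Step 2: A growing mode.** Let $P$ be a large even integer, $\omega=2\pi/P$ and $\epsilon=\omega^3$. The agents are the pairs $(j,b)\in\mathbb Z_P\times\mathbb Z_n$. Agent $(j,b)$ gives weight $(1-\epsilon)\pi_l$ to $(j+1,b+l)$ for $k\le l\le n$, and weight $\epsilon$ to $(j+P/2,b)$. All in-degrees and out-degrees equal $1$. The digraph is strongly connected, because $(1,0)$ and $(1,-1)$ generate the group.

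Let agent $(j,b)$ broadcast at the times $bh+T\mathbb Z$. We seek a complex solution of (4) in which the value it broadcasts at time $t'$ is $w=e^{\mathrm i\omega j+\zeta t'}$. Its input at time $t'+t$, for $0\le t<T$, is then $w\psi(t)$, where

$$\psi(t)=(1-\epsilon)\sum_l\pi_le^{\mathrm i\omega+\zeta\tau_l(t)}-1-\epsilon .$$

This defines a solution exactly when $e^{\zeta T}=1+\int_0^T\psi$.

Regard $\omega$ as a real parameter. At $\omega=0$ this equation has the simple root $\zeta=0$, so the implicit function theorem gives a root $\zeta=O(\omega)$. Expanding the equation,

$$\zeta+\tfrac T2\zeta^2=\mathrm i\omega-\tfrac12\omega^2+\tfrac V2\zeta^2+O(\omega^3).$$

By (16),

$$\zeta=\mathrm i\omega+\big(\bar S-\tfrac12\big)\omega^2+O(\omega^3).$$

Thus $\operatorname{Re}\zeta>0$ for large $P$. The real part of this solution is an execution. Summing over $j$ shows that $\bar x=0$, $x(0)\neq0$ and $\|x(t+T)\|=e^{T\operatorname{Re}\zeta}\|x(t)\|$.

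**Step 3: The threshold is respected.** Uniformly on $[0,T)$, we have $\psi=\mathrm i\omega g+O(\omega^2)$. So each agent in the real execution has

$$\mu=-\omega g\operatorname{Im}w+O(\omega^2|w|),\qquad s=-\omega S\operatorname{Im}w+O(\omega^2|w|).$$

By (15), with $C$ independent of $\omega$,

$$|s|\le\vartheta|\mu|+C\omega^2|w|. \tag{17}$$

Next, $q\ge\omega^3|w|^2$ for small $\omega$. If $|\operatorname{Re}w|\ge|w|/2$, the link of weight $\epsilon$ alone contributes $4\epsilon(\operatorname{Re}w)^2\ge\omega^3|w|^2$. Otherwise $|\operatorname{Im}w|\ge|w|/2$, and $q\ge\mu^2\ge c\,\omega^2|w|^2$ because $\min g>0$.

Combining this with (17) gives $s^2\le\vartheta^2\mu^2+C\sqrt\omega\,q$. On the other hand,

$$\frac\sigma4(\mu^2+\lambda v)\ge\vartheta^2\mu^2+\min\Big\{\frac\sigma4-\vartheta^2,\frac{\sigma\lambda}4\Big\}\,q .$$

The minimum is positive, so (5) holds strictly when $P$ is large. ∎

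The implementation of Section 3.1, with timeout $T$ and $\varepsilon_i\le\vartheta$, produces exactly this execution, and its trigger never fires. The solution is defined for all $t\in\mathbb R$, so the initial values $\hat x_i(0)$ are true earlier broadcasts.

The example also shows that the range of Theorem 4.3 is exact. For $\theta\ge\varphi$, summing (17) over the agents gives $\|\eta\|\le(\vartheta-\varphi+C\omega)\|\mu\|$ at all times. The factor can be made arbitrarily small, while $\int\|\mu\|^2$ diverges. So no constant $K$ exists for such $\theta$.

### 5.3. The margin

**Theorem 5.3.** *(Stability Margin)* For every $\Delta\ge1$:

1. $\sigma^*_\Delta(0)=4$;
2. $1<\sigma^*_\Delta(\lambda)\le6-2\sqrt5$ for $0<\lambda\le1$;
3. $\lim_{\lambda\downarrow0}\sigma^*_\Delta(\lambda)=6-2\sqrt5$.

*Proof.* Part 1 is Proposition 4.1. Theorem 5.2 gives the upper bound for $\lambda>0$. Theorem 5.1 gives $\sigma^*_\Delta(\lambda)\ge\min\{\sigma_0,\,1+c_0(\sigma_0,\Delta)/\lambda\}$ for each $\sigma_0\in(1,6-2\sqrt5)$. ∎

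**Corollary 5.4.** Each of the conditions $s_i^2\le q_i/8$ and $s_i^2\le3\mu_i^2/4$ guarantees average consensus on every strongly connected, weight-balanced digraph. The average of the two thresholds admits an exponentially diverging execution.

*Proof.* After rescaling time, every such digraph belongs to some $\mathfrak G_\Delta$. The two conditions correspond to $(\sigma,\lambda)=(1/2,1)$ and $(3,0)$. Their average corresponds to $(7/4,1/7)$, and $7/4>6-2\sqrt5$. ∎

Correctness of a combined trigger therefore cannot be inferred from correctness of its ingredients. This does not affect the range $\sigma<1$ in (5), where Theorem 5.1 confirms convergence for every $\lambda$.

## 6. Case Study: Clock Synchronization

In the offset-free clock model of Xu et al. (2019, Section 7), sensor $i$ has a drift $\gamma_i>0$ and a virtual clock $T_i(t)=t\,y_i(t)$, where

$$\dot y_i=\gamma_i\sum_jw_{ij}(\hat y_j-\hat y_i).$$

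With the normalization of Section 3.1, their combined trigger multiplied by $\gamma_i^2$ is (5) for the variables $y_i$.

**Corollary 6.1.** Let the digraph be strongly connected and weight-balanced, with $1\le\gamma_id_i\le\Delta$. Let $(\sigma,\lambda)$ satisfy the hypotheses of Theorem 5.1. Then $T_i(t)-T_j(t)\to0$ in every execution satisfying (5).

*Proof.* The weights $\gamma_iw_{ij}$ have the same $p_{ij}$, and their Laplacian has the left null vector $(1/\gamma_i)_i$. Give agent $i$ the additional factor $1/\gamma_i$ in every sum, norm and average over agents. Then the weighted average is conserved, and (1) and (2) remain valid, with some $\nu>0$. The proofs of Theorems 4.3 and 5.1 use balance only through these facts. So $y_i-y_j$ decays exponentially, and $t(y_i-y_j)\to0$. ∎

## 7. Conclusion

On fixed weight-balanced digraphs with a bounded degree ratio, every member of the class (5) tolerates a gain above the Lyapunov limit. Algorithm 2 has margin $4$. Any share of Algorithm 1 lowers the margin to at most $6-2\sqrt5$, and this value is exact in the limit of a vanishing share.

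Three questions remain open. We have not found $\sigma^*_\Delta(\lambda)$ at a fixed $\lambda>0$, and our improvement over $1$ at $\lambda=1$ is only qualitative. We do not know whether $c_0$ can be chosen independently of $\Delta$. Finally, the margin may be larger if timeouts are forbidden or if all agents must start with a simultaneous broadcast.

## Appendix A. Proof of Lemma 4.2

**(a)** Put $\vartheta=(\theta+\varphi)/2$ and $\kappa=\vartheta(1+\vartheta)/2<1/2$. On the cone $0\le y\le H$, define the storage function

$$\Phi(H,y)=\tfrac12y\min\{y/H,\vartheta\}+\tfrac12\vartheta^2H,\qquad\Phi(0,0)=0.$$

Its partial derivatives $(\Phi_H,\Phi_y)$ are $\big(\tfrac12(\vartheta^2-y^2/H^2),\,y/H\big)$ where $y<\vartheta H$, and $(\vartheta^2/2,\,\vartheta/2)$ where $y>\vartheta H$. So $\Phi$ is nondecreasing and $1$-Lipschitz in each variable, and $0\le\Phi\le H$. We claim that, along the execution with $y=|s|$,

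$$\Phi'\ge d|s|-\kappa J-CE. \tag{A1}$$

Between broadcasts there are two cases. Where $y<\vartheta H$, equations (7) and (8) give

$$\dot\Phi=\frac yH\big(d|\mu|-\beta\big)+\Phi_H(\chi-\beta)\ge d|s|-d\,(H-|\mu|)-2\beta\ge d|s|-C(\beta+\eta).$$

Where $y\ge\vartheta H$, the inequality $y\le\theta H+\eta$ gives $H\le C\eta$. Then both $|\dot\Phi|$ and $d|s|$ are at most $C\eta$.

At a broadcast instant $t>0$, first perform the agent's own reset, if there is one. It sends $(H,y)$ to $(H-y,0)$ and lowers $\Phi$ by

$$\tfrac12y\min\{y/H,\vartheta\}+\tfrac12\vartheta^2y\le\kappa y=\kappa J(\{t\}).$$

Then $|r|$ changes by $A(\{t\})-a(\{t\})$, which lowers $\Phi$ by at most $a(\{t\})$. At $t=0$ the jump of $\Phi$ is nonnegative. This proves (A1).

Integrating over $(t-\ell,t]$ gives $d[|s|]_\ell\le H(t)+\kappa[J]_\ell+C[E]_\ell$. By (7), $[J]_\ell\le d[|\mu|]_\ell+H(t-\ell)+[E]_\ell$. Dividing by $d\ge1$ yields (a).

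**(b)** Between broadcasts, (6) gives $(r^+)'\ge-d\mu^+\ge-C(r^++\eta)$. Suppose that a jump at time $t'$ lowers $r^+$ by $u>0$ and raises $r^-$ by $u'\ge0$. Then $A(\{t'\})\ge u+u'$, while $|r|$ changes by $u'-u$, so $a(\{t'\})\ge2u$. Hence

$$(r^+)'\ge-Cr^+-CE.$$

If $t_1<t_2$ lie in the window and $r(t_2)\le0$, Gronwall's inequality gives $r^+(t_1)\le C_\ell[E]_\ell$. The same holds with the signs exchanged. Therefore at least one of $r^+$ and $r^-$ is at most $C_\ell[E]_\ell$ throughout the window. By (6),

$$[|\mu|]_\ell-\big|[\mu]_\ell\big|=2\min\{[\mu^+]_\ell,[\mu^-]_\ell\}\le C_\ell[E]_\ell .$$

**(c)** For $t'\in(t-1,t]$ we have $|r(t')|\ge|r(t-1)|-d[|\mu|]_1-[a]_1$. Integrate over $t'$ and use $|r|\le2|\mu|+\eta$. This gives $|r(t-1)|\le C([|\mu|]_1+[E]_1)$. Finally, (6) implies $H\le C(|r|+\eta)$. ∎
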